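# Ross's Conjecture for a Single Server Queue with Dynamic Service Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an exponential single server queue whose service rate is chosen dynamically from a bounded interval at a strictly convex cost $c(\mu)$. We ask whether Poisson arrivals give the smallest optimal average cost among all modulated Poisson arrivals with the same mean rate. We show that they do if the holding cost is linear and $\mu c''(\mu)$ is non-decreasing, a condition met by power and exponential costs. The result holds for every bounded arrival intensity, even if the controller is told its whole path in advance. The inequality is strict for Markov-modulated arrivals with unequal rates.

Neither condition on the costs can be dropped. In particular, for every power or exponential cost of effort, there is a holding cost $H(n-k)^+$ under which some two-phase Markov-modulated stream is cheaper than the Poisson stream. For one cost of effort satisfying our condition, the ratio of the two optimal costs can be made arbitrarily small by a choice of $H$, $k$, the maximum service rate and the modulation.

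## 1 Introduction

This paper asks whether fluctuations in the arrival rate are always costly to a server that can adapt to them. We use the model of Kumar, Lewis and Topaloglu [7]. Jobs arrive according to a Markov-modulated Poisson process (MMPP). A controller who sees the queue length and the phase of the MMPP chooses the service rate, paying a holding cost and a convex cost of effort. We compare the optimal long-run average cost with that of the same system fed by a Poisson process of equal mean rate.

The question comes from the numerical study in [7]. In every case reported in its Tables 2 and 3, the optimal cost falls as the phase process speeds up and the arrivals become closer to Poisson. This suggests that the Poisson model, which is easy to solve, gives a lower bound for every pattern of traffic. For a server of fixed speed, this is Ross's first conjecture [13], proved by Rolski [12].

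Control changes the problem. A modulated stream is more variable than a Poisson stream, but the phase also tells the controller something about future arrivals. The controller can save effort when congestion is unlikely and spend it when congestion is likely. A comparison for a fixed service rule cannot decide whether this information is worth more than the variability costs.

We find that either can happen. Suppose that the holding cost is linear and that $\mu c''(\mu)$ is non-decreasing, as in the tables of [7]. Then Poisson arrivals are cheapest, and every MMPP with unequal rates is strictly more expensive (Theorem 3.4). The lower bound needs no assumption on the transition structure. It also covers periodic and other bounded intensities, and controllers who know the future intensity. Without a condition on $c$, it fails (Example 3.1).

The linearity of the holding cost is just as important. Let $c$ be any cost of effort whose nonlinear part behaves like a power at zero, such as $e^\mu-1$ or $\mu^2/2$. Then some holding cost $H(n-k)^+$ makes a two-phase MMPP strictly cheaper than the Poisson process (Theorem 4.2). For $c(\mu)=(1+\mu)\log(1+\mu)-\mu$ and suitable parameters, an arbitrarily small modulation removes all but an arbitrarily small fraction of the optimal cost (Theorem 4.3). In all these examples, speeding up the modulation raises the optimal cost somewhere.

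The work on Ross's conjectures that we know of concerns systems without control. Ross's second conjecture says that faster modulation reduces congestion. Chang, Chao and Pinedo [2] proved it for a special class of generators. Bäuerle and Rolski [1] proved it when the phase process and its time reversal are stochastically monotone, which includes all two-phase processes. Leskelä [8] surveys the problem, and Shmalo [14] recently gave counterexamples with non-exponential service. Heyman [5] gave a counterexample to a version for loss systems, and Gupta et al. [4] study queues whose arrival and service rates both fluctuate exogenously. The optimality of constant inputs has also been proved for certain finite-dimensional flow models [6, 9]. On the control side, George and Harrison [3] solve the Poisson problem, and [7] establishes the monotonicity of optimal policies under modulation. To our knowledge, the order of the two optimal costs has not been studied before.

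The rest of the paper proceeds as follows. Section 2 describes the model and the Poisson benchmark. Section 3 treats linear holding costs, and Section 4 treats holding costs with a threshold. Section 5 concludes. The Appendix proves the two standard propositions of Section 2.

## 2 Model Formulation

A single server with an infinite buffer processes jobs whose requirements are exponential with mean 1. Let $N(t)$ be the number of jobs present, with $N(0)$ fixed. The service rate is chosen from $[0,\bar u]$, where $\bar u<\infty$, and is zero when the system is empty. As in [7], the cost of effort $c$ is strictly convex, strictly increasing and continuously differentiable, with $c(0)=0$. The holding cost rate is
$$h(n)=H(n-k)^+,\qquad H>0,\quad k\in\{0,1,2,\dots\}.$$
It is linear when $k=0$.

### 2.1 Arrival Processes and Policies

An exogenous environment, whose whole path generates the $\sigma$-field $\mathcal E$, determines a measurable intensity $\lambda(t)\in[0,\lambda_{\max}]$. Given $\mathcal E$, arrivals are Poisson with this intensity. We assume that the mean rate
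$$\bar\lambda=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T\lambda(t)\,dt$$
exists and lies in $(0,\bar u)$.

An *informed policy* is a service rate process $\mu(t)$ that is predictable for a filtration containing $\mathcal E$ at time zero, in which arrivals and departures have intensities $\lambda(t)$ and $\mu(t)$. Such a policy may use the future intensity, but not the future arrival epochs. Put
$$J_T=\frac1T\,\mathbb E\int_0^T\big[h(N(t))+c(\mu(t))\big]\,dt .$$
The **gain** of the policy is $\limsup_{T\to\infty}J_T$.

For an MMPP, the environment is an irreducible finite Markov chain with generator $Q$ and stationary law $(\pi_s)$. The intensity in phase $s$ is $\lambda_s$. We write $g^*(Q)$ for the optimal gain over the non-anticipating policies of [7], which observe the queue length and the phase. These are special cases of informed policies. We write $g_0(\lambda)$ for the optimal gain under Poisson arrivals of rate $\lambda$.

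### 2.2 The Poisson Benchmark

Following [3, 7], let
$$\phi(y)=\max_{0\le\mu\le\bar u}\{\mu y-c(\mu)\},$$
and let $\psi(y)$ be the maximizer. Then $\phi$ is convex and continuously differentiable, with $\phi'=\psi$. Put $y_0=c'(0)\geq 0$. Both $\phi$ and $\psi$ vanish for $y\le y_0$ and are positive for $y>y_0$. For $y\ge c'(\bar u)$ we have $\psi(y)=\bar u$ and $\phi(y)=\bar uy-c(\bar u)$. Let $f:[0,\infty)\to[y_0,\infty)$ be the inverse of $\phi$. It is increasing and concave, and $f'(z)=1/\psi(f(z))$ for $z>0$.

For Poisson arrivals, the optimality equations for the gain $\gamma$ and the marginal costs $y_n$ are
$$\gamma=\lambda y_1,\qquad \gamma=h(n)+\lambda y_{n+1}-\phi(y_n)\quad(n\ge1).\tag{2.1}$$
The sequence
$$\hat y_n=\frac{c(\bar u)-\gamma}{\bar u-\lambda}+\frac1{\bar u}\sum_{j\ge0}\Big(\frac{\lambda}{\bar u}\Big)^j h(n+j)\tag{2.2}$$
satisfies the second equation wherever $\hat y_n\ge c'(\bar u)$. It is increasing, and it is affine for $n\ge k$. The next result is essentially contained in [3].

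**Proposition 2.1.** *Let $0<\lambda<\bar u$. The following hold.*

1. *Suppose that $\gamma$ and $(y_n)_{n\ge1}$ solve (2.1), and that $y_n$ is non-decreasing and eventually affine with positive slope. Then $g_0(\lambda)=\gamma$, and the rates $\psi(y_n)$ are optimal. This part needs only that $c$ is convex, non-decreasing and Lipschitz with $c(0)=0$, taking any maximizer for $\psi$.*
2. *Such a solution exists. If $h(n)=n$, its differences $d_n=y_{n+1}-y_n$, $n\ge1$, are positive and non-increasing.*

**Proof.** See Appendix.

We also need the behavior of the gain under slow and fast modulation.

**Proposition 2.2.** *For an MMPP with generator $\eta Q$, the following hold.*

1. *If $0<\lambda_s<\bar u$ for all $s$, then $\limsup_{\eta\downarrow0}g^*(\eta Q)\le\sum_s\pi_sg_0(\lambda_s)$.*
2. *$\liminf_{\eta\to\infty}g^*(\eta Q)\ge g_0(\bar\lambda)$.*

**Proof.** See Appendix.

By the second part, whenever $g^*(Q)<g_0(\bar\lambda)$, every sufficiently fast version of the same modulation costs more than $g^*(Q)$. So each counterexample below violates the controlled analogues of both of Ross's conjectures.

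## 3 Linear Holding Costs

In this section $h$ is linear. Dividing all costs by $H$, we take $h(n)=n$.

### 3.1 A Condition on the Cost of Effort

We begin with an example showing that convexity of $c$ is not enough.

**Example 3.1.** Let $\bar u=2$, and for the moment let $c(\mu)=2(\mu-1)^+$. For $\lambda=1$, equations (2.1) are solved by $\gamma=2$ and $y_n=n+1$. Hence $g_0(1)=2$.

For general $\lambda$, serving at rate 2 whenever a job is present has gain $\lambda/(2-\lambda)+\lambda$. The birth and death balance equations show that slowing to rate 1 when exactly one job is present adds $\lambda(\lambda-1)/(2+\lambda)$ to the gain. Using the first policy at $\lambda=26/25$ and the second at $\lambda=24/25$ gives
$$\tfrac12g_0\big(\tfrac{24}{25}\big)+\tfrac12g_0\big(\tfrac{26}{25}\big)\le2+\tfrac1{312}-\tfrac6{925}<g_0(1).$$
Changing $c$ uniformly by at most $\varepsilon$ changes every gain by at most $\varepsilon$. The strict inequality therefore persists for a smooth, strictly convex and strictly increasing approximation of $c$. For that cost, Proposition 2.2 shows that slow symmetric switching between the two arrival rates is cheaper than Poisson arrivals of rate 1.

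In this example the response $\psi$ is flat and then rises sharply. The following condition excludes such behavior.

**Assumption 3.1.** *The function $\psi$ is log-concave on $(y_0,\infty)$.*

The assumption holds if $c$ is twice continuously differentiable on $(0,\bar u]$ and $\mu c''(\mu)$ is non-decreasing. Indeed, $(\log\psi)'$ equals $1/(\psi\,c''(\psi))$ below $c'(\bar u)$ and is zero above it. Examples are $e^\mu-1$, $\mu^p$ for $p>1$, $(1+\mu)\log(1+\mu)-\mu$, and their positive combinations.

Assumption 3.1 is in force for the rest of this section. We use three of its consequences.

First, the left derivative $\kappa$ of $\log\psi$ is non-negative and non-increasing. Integrating $\psi'=\kappa\psi$ gives
$$\kappa(y)\big(\phi(y)-\phi(x)\big)\le\psi(y)-\psi(x),\qquad y_0\le x<y.\tag{3.1}$$
Second, $1/\psi$ is convex. Third, $\log\psi(f(z))$ is concave in $z$, so
$$\Gamma(z,\delta):=\psi(f(z))\big(f(z+\delta)-f(z)\big)=\int_0^\delta\frac{\psi(f(z))}{\psi(f(z+u))}\,du\tag{3.2}$$
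is non-decreasing in $z>0$. The integrand lies in $(0,1]$, so $\Gamma$ is also non-decreasing and 1-Lipschitz in $\delta\ge0$.

### 3.2 Two Perturbations of the Poisson System

The usual verification argument assigns a fixed marginal cost $y_n$ to the $n$th job. We shall let this cost depend on the conditional probability, given the environment, that at least $n$ jobs are present. The dependence is defined through a curve of distributions $P(\theta)$ and marginal costs $Y(\theta)$, $\theta\in\mathbb R$, that passes through the Poisson solution.

Fix $\lambda\in(0,\bar u)$, and take $(y_n)$ from Proposition 2.1. Subtracting consecutive equations in (2.1) gives
$$\phi(y_n)-\phi(y_{n-1})=1+\lambda d_n,\qquad n\ge1.\tag{3.3}$$
In particular, $\psi(y_1)>0$. Let $P^*$ be the stationary queue length distribution under the rates $\psi(y_n)$. It has full support and a geometric tail.

Along the curve we set $Y_0\equiv y_0$ and write
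$$X_n=\sum_{j\ge n}P_j,\qquad Z_n=\phi(Y_n),\qquad M_n=\psi(Y_n)\qquad(n\ge0),$$
$$D_n=Y_{n+1}-Y_n,\qquad W_n=Z_n-Z_{n-1}-1\qquad(n\ge1).$$
At $\theta=0$ we take $P=P^*$ and $Y_n=y_n$, and we write $X_n^*=X_n(0)$. The two halves of the curve are as follows.

- For $\theta>0$, $P(\theta)$ is the convolution of $P^*$ with the Poisson law of mean $\lambda\theta$. The marginal costs solve $Y_n'=-W_n$. This system is triangular and globally Lipschitz, so it has a unique solution.
- For $\theta=-t<0$, $Y_n(-t)=\mathbb E\,y_{n+K}$ for $n\geq1$, where $K$ is Poisson with mean $\lambda t$. The distribution $P(-t)$ is the law at time $t$ of a pure death process started from $P^*$, with death rate $M_n(-u)$ in state $n$ at time $u$.

Thus on one half the distribution moves by arrivals alone and the marginal costs by service alone. On the other half the roles are exchanged. With primes denoting derivatives in $\theta$, we have for $n\ge1$
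$$\begin{aligned}X_n'&=\lambda P_{n-1},&Y_n'&=-W_n&&(\theta>0),\\ X_n'&=M_nP_n,&Y_n'&=-\lambda D_n&&(\theta<0).\end{aligned}\tag{3.4}$$
At $\theta=0$, equation (3.3) gives $\lambda D_n=W_n$, and the balance equations give $M_nP_n=\lambda P_{n-1}$. The next result determines the sign of both differences along the entire curve.

**Proposition 3.2.** *For each $n\ge1$ the following hold.*

1. *$Y_n$ is strictly decreasing, $Y_n>f(n)$, and $Y_n(-t)\le y_n+\lambda d_1t$ for $t\ge0$. The function $X_n$ increases strictly from 0 to 1, and $\int_{-\infty}^0X_n\,d\theta<\infty$.*
2. *$\lambda D_n-W_n$ is non-negative for $\theta>0$ and non-positive for $\theta<0$. For $n=1$ and $\theta<0$ it is negative.*
3. *$M_nP_n-\lambda P_{n-1}$ is non-negative for $\theta>0$ and non-positive for $\theta<0$. For $n=1$ it does not vanish identically on any interval of positive $\theta$.*

**Proof.** We repeatedly use an elementary comparison principle. If a locally Lipschitz function starts at zero, and its derivative is non-positive almost everywhere on the set where the function is positive, then it never becomes positive.

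*Part 1.* For $\theta>0$,
$$W_n'=M_{n-1}W_{n-1}-M_nW_n,\tag{3.5}$$
where the first term is absent for $n=1$. Since $W_n(0)=\lambda d_n>0$, induction on $n$ gives $W_n>0$. Hence $Y_n$ decreases strictly and $Z_n>n$. For $\theta<0$ we have $D_n=\mathbb E\,d_{n+K}\in(0,d_1]$, which gives the remaining claims about $Y_n$.

All the $P_n$ are positive, so $X_n$ increases strictly, and clearly $X_n(\infty)=1$. The death rates are at least $\psi(y_1)>0$. The mean extinction time $\int_{-\infty}^0X_1\,d\theta$ is therefore finite. Since $X_n\le X_1$, part 1 follows.

*Part 2 for $\theta<0$.* For $n=1$, we have $W_1>\phi(y_1)-1=\lambda d_1\ge\lambda D_1$. For $n\ge2$ and $u\in[0,1]$, put
$$\zeta_u=(1-u)\phi(y_{n-1+K})+u\,\phi(y_{n+K}),\qquad a(u)=\phi\big(\mathbb Ef(\zeta_u)\big).$$
Then $a(0)=Z_{n-1}$ and $a(1)=Z_n$. By (3.3),
$$\begin{aligned}a'(u)&=\psi\big(\mathbb Ef(\zeta_u)\big)\,\mathbb E\Big[\frac{1+\lambda d_{n+K}}{\psi(f(\zeta_u))}\Big]\\&\ge\psi\big(\mathbb Ef(\zeta_u)\big)\,\mathbb E\Big[\frac1{\psi(f(\zeta_u))}\Big](1+\lambda D_n)\ \ge\ 1+\lambda D_n .\end{aligned}$$
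The first inequality is Chebyshev's covariance inequality, since $1+\lambda d_{n+K}$ and $1/\psi(f(\zeta_u))$ are bounded non-increasing functions of $K$. The second is Jensen's inequality for $1/\psi$. (This is the familiar property of certainty equivalents under decreasing absolute risk aversion [11].) Integrating over $u$ gives $W_n\ge\lambda D_n$.

*Part 2 for $\theta>0$.* We use induction on $n$. Define
$$\tilde Y=Y_n+W_n/\lambda,\qquad \delta_-=Z_n-Z_{n-1},\qquad\delta_+=\phi(\tilde Y)-Z_n,\qquad\Delta=\delta_--\delta_+ .$$
We must show that $\tilde Y\le Y_{n+1}$. By (3.2), $M_nW_n=\lambda\Gamma(Z_n,\delta_+)$. For $n\ge2$, the inductive hypothesis gives
$$M_{n-1}W_{n-1}\le\lambda M_{n-1}D_{n-1}=\lambda\Gamma(Z_{n-1},\delta_-)\le\lambda\Gamma(Z_n,\delta_-).$$
For $n=1$ this term is absent from (3.5). In both cases,
$$W_n'\le\lambda\big[\Gamma(Z_n,\delta_-)-\Gamma(Z_n,\delta_+)\big]\le\lambda\max(\Delta,0).\tag{3.6}$$

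We claim that $\Delta\ge0$. Write $\Delta=1-F(Y_n,W_n)$, where
$$F(y,w)=\phi(y+w/\lambda)-\phi(y)-w .$$
For $w\ge0$, the function $F$ is non-decreasing in $y$ and convex in $w$, and $F(y,0)=0$. By (3.3), $\Delta(0)=\lambda(d_n-d_{n+1})\ge0$.

Suppose that $\Delta(b)<0$, and let $a\in[0,b)$ be the last zero of $\Delta$ before $b$. On $[a,b]$ the function $Y_n$ decreases, and $W_n$ is non-increasing by (3.6). Therefore
$$F(Y_n(b),W_n(b))\le F(Y_n(a),W_n(b))\le\max\{0,F(Y_n(a),W_n(a))\}=1 .$$
This contradicts $\Delta(b)<0$ and proves the claim.

Now (3.6) gives
$$\tilde Y'\le-W_n+\Delta=1+Z_n-\phi(\tilde Y),\qquad\text{while}\qquad Y_{n+1}'=1+Z_n-\phi(Y_{n+1}).$$
The two functions agree at $\theta=0$, and $\phi$ is non-decreasing. The comparison principle yields $\tilde Y\le Y_{n+1}$.

*Part 3.* By (3.4) and part 2, $0<-Y_n'\le W_n$ on both halves of the curve. Hence (3.1) gives, almost everywhere,
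$$|(\log M_n)'|\le\kappa(Y_n)W_n\le M_n-M_{n-1}.\tag{3.7}$$
For $n=1$ the last inequality is strict, because $\kappa(Y_1)W_1\le M_1(1-1/Z_1)$.

For $\theta>0$, let $R_n=\lambda P_{n-1}/P_n$ and $R_0=0$. Since $(\log P_n)'=R_n-\lambda$, inequality (3.7) yields
$$\big(\log(R_n/M_n)\big)'\le(R_{n-1}-M_{n-1})-(R_n-M_n).$$
Induction on $n$ and the comparison principle give $R_n\le M_n$. For $n=1$ the displayed inequality is strict, so $R_1=M_1$ cannot hold on an interval.

For $\theta=-t<0$, let $S_n=M_nP_n/P_{n-1}$. Since $\frac d{dt}\log P_n=S_{n+1}-M_n$, inequality (3.7) yields
$$\frac d{dt}\log S_n\le S_{n+1}-S_n .$$
Choose $n_0$ with $y_{n_0}\ge c'(\bar u)$. For $n\ge n_0$ we have $M_n=\bar u$ and $P^*_{n+j}=P^*_n(\lambda/\bar u)^j$, so $P_n(-t)=P_n^*e^{-(\bar u-\lambda)t}$. Thus $S_n\equiv\lambda$ for $n>n_0$. Downward induction and the comparison principle give $S_n\le\lambda$ for all $n$. ∎

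### 3.3 Comparison with Poisson Arrivals

Define $V_n$ on $(0,1]$ by
$$V_n(X_n(\theta))=Y_n(\theta),\qquad-\infty<\theta\le\infty .$$
By Proposition 3.2(1), $V_n$ is positive, continuous and integrable. Its primitives will form a storage function in the sense of Willems [15]. The next result bounds the contributions of arrivals and of service separately. Its proof follows the classical method of fields in the calculus of variations.

**Proposition 3.3.** *There are convergent sequences $A_m\to A$ and $B_m\to B$, with $B_m\le0$ and $\lambda A+B=g_0(\lambda)$, such that whenever $1=x_0\ge x_1\ge\dots\ge x_{m+1}>0$,*
$$\sum_{n=1}^m(x_{n-1}-x_n)V_n(x_n)\ge A_m-y_{m+1}x_m,\tag{3.8}$$
$$\sum_{n=1}^m\big[x_n-(x_n-x_{n+1})\phi(V_n(x_n))\big]\ge B_m+\sigma(x_1,x_2).\tag{3.9}$$
*Here $\sigma\ge0$ does not depend on $m$, and $\sigma(x_1,x_2)\to0$ implies $(x_1,x_2)\to(X_1^*,X_2^*)$.*

**Proof.** Let $X$ be non-decreasing and $Y$ non-increasing, both continuous. Integration by parts gives Young's inequality in the form
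$$X(a)Y(b)=X(0)Y(0)+\int_0^aY\,dX+\int_0^bX\,dY+\int_b^a\big(Y(b)-Y\big)\,dX,\tag{3.10}$$
where the last integral is non-negative. Define $\theta_n\in(-\infty,\infty]$ by $X_n(\theta_n)=x_n$ for $n\ge1$, and put $\theta_0=0$. Let
$$\alpha_n=\int_0^{\theta_n}Y_{n+1}\,dX_n,\qquad\beta_n=\int_0^{\theta_n}Z_{n-1}\,dX_n .$$
Then $\alpha_0=\beta_1=0$.

Apply (3.10) to $X_{n-1}(\theta_{n-1})Y_n(\theta_n)$ and to $X_n(\theta_n)Y_n(\theta_n)$, and subtract. This gives
$$(x_{n-1}-x_n)V_n(x_n)\ge P^*_{n-1}y_n+\alpha_{n-1}-\alpha_n+\int_0^{\theta_n}\big(D_nX_n'+P_{n-1}Y_n'\big)\,d\theta .$$
By (3.4), the integrand is $P_{n-1}(\lambda D_n-W_n)$ for $\theta>0$ and $D_n(M_nP_n-\lambda P_{n-1})$ for $\theta<0$. By Proposition 3.2, the integral is non-negative for either sign of $\theta_n$.

Moreover, $\alpha_m\le y_{m+1}x_m$. This is trivial if $\theta_m\le0$, and otherwise it follows from $Y_{m+1}\le y_{m+1}$ on $[0,\infty)$. Summing over $n$ proves (3.8) with $A_m=\sum_{n=1}^mP^*_{n-1}y_n$.

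In the same way, applying (3.10) to $X_{n+1}(\theta_{n+1})Z_n(\theta_n)$ and to $X_n(\theta_n)Z_n(\theta_n)$ gives
$$\begin{aligned}x_n-(x_n-x_{n+1})\phi(V_n(x_n))={}&X_n^*-P_n^*\phi(y_n)+\beta_{n+1}-\beta_n\\&+\int_0^{\theta_n}\big(-W_nX_n'-M_nP_nY_n'\big)\,d\theta\\&+\int_{\theta_n}^{\theta_{n+1}}\big(Z_n(\theta_n)-Z_n\big)\,dX_{n+1}.\end{aligned}$$
The first integrand is $W_n(M_nP_n-\lambda P_{n-1})$ for $\theta>0$ and $M_nP_n(\lambda D_n-W_n)$ for $\theta<0$. Thus both integrals are non-negative.

Let $\sigma$ be their sum for $n=1$. By the strict statements in Proposition 3.2, the first integral tends to zero only if $\theta_1\to0$. Since $Z_1$ and $X_2$ are strictly monotone, the second then tends to zero only if $\theta_2\to0$.

Next, $\beta_{m+1}\ge-\varepsilon_m$, where
$$\varepsilon_m:=\int_{-\infty}^0Z_m\,dX_{m+1}\le\bar u\,y_mX^*_{m+1}+\bar u\lambda d_1\int_{-\infty}^0X_{m+1}\,d\theta .$$
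Here we used $\phi(y)\le\bar uy$ and Proposition 3.2(1). The geometric tail of $P^*$ and dominated convergence show that $\varepsilon_m\to0$. Summing over $n$ proves (3.9) with
$$B_m=\sum_{n=1}^m\big(X_n^*-P_n^*\phi(y_n)\big)-\varepsilon_m .$$
Letting $x_1=\dots=x_{m+1}\downarrow0$ in (3.9) shows that $B_m\le0$. Finally, (2.1) gives
$$\lambda A+B=\sum_{n\ge0}P_n^*\big(\lambda y_{n+1}+n-\phi(y_n)\big)=g_0(\lambda).\qquad∎$$

We can now prove the main result of this section.

**Theorem 3.4.** *Suppose that the holding cost is linear and that Assumption 3.1 holds.*

1. *For every bounded arrival intensity with mean rate $\bar\lambda\in(0,\bar u)$ and every informed policy,*
$$\liminf_{T\to\infty}J_T\ge g_0(\bar\lambda).$$
2. *For every MMPP with mean rate $\bar\lambda\in(0,\bar u)$ whose arrival rates are not all equal, $g^*(Q)>g_0(\bar\lambda)$.*
3. *The function $g_0$ is convex on $(0,\bar u)$.*

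**Proof.** Construct $V_n$ for an arbitrary reference rate $\lambda\in(0,\bar u)$. Fix a policy and condition on $\mathcal E$. Let $x_n(t)=\mathbb P(N(t)\ge n\mid\mathcal E)$. Let $\nu_n(t)\in[0,\bar u]$ be the conditional mean of $\mu(t)$ given $\mathcal E$ and $N(t)=n$, taken to be zero if this event has conditional probability zero. The $x_n$ are Lipschitz, and for almost every $t$,
$$\dot x_n=\lambda(t)(x_{n-1}-x_n)-\nu_n(x_n-x_{n+1}),\qquad n\ge1.\tag{3.11}$$
By Jensen's inequality, the conditional expected cost rate $\chi(t)$ satisfies
$$\chi(t)\ge\sum_{n=1}^m\big[x_n+(x_n-x_{n+1})c(\nu_n)\big].$$

Let $\tau=\inf\{t:\int_0^t\lambda(u)\,du>0\}$. Since $\dot x_n\ge\lambda(t)x_{n-1}-(\lambda_{\max}+\bar u)x_n$, induction shows that every $x_n(t)$ is positive for $t>\tau$. Define
$$U_m(t)=\sum_{n=1}^m\int_0^{x_n(t)}V_n(x)\,dx .$$
This lies between zero and a deterministic constant $C_m$.

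For $t>\tau$, combine (3.11), the inequality $c(\nu)-\nu V\ge-\phi(V)$ and Proposition 3.3. We obtain
$$\chi(t)+\dot U_m(t)\ge\lambda(t)\big(A_m-y_{m+1}x_m(t)\big)+B_m+\xi(t),\tag{3.12}$$
where we have retained the non-negative remainder
$$\xi=\sigma(x_1,x_2)+(x_1-x_2)\big[c(\nu_1)-\nu_1V_1(x_1)+\phi(V_1(x_1))\big].$$
For $t\le\tau$, put $\xi(t)=0$. There $\lambda(t)=0$ almost everywhere and $B_m\le0$, so $\chi(t)$ alone is at least the right side of (3.12).

Integrate and take expectations. Writing $\langle\cdot\rangle_T$ for $T^{-1}\mathbb E\int_0^T(\cdot)\,dt$, we have
$$J_T+C_m/T\ge A_m\langle\lambda(\cdot)\rangle_T+B_m-\lambda_{\max}y_{m+1}\langle x_m\rangle_T+\langle\xi\rangle_T .$$
We may assume that $\liminf J_T<\infty$. Choose horizons along which $J_T$ tends to its lower limit and each $\langle x_m\rangle_T$ converges, say to $\bar x_m$. The sequence $\bar x_m$ is non-increasing, and it is summable because $\sum_{m\geq1}\langle x_m\rangle_T\le J_T$. Hence $m\bar x_m\to0$, and so $y_{m+1}\bar x_m\to0$. Letting first $T\to\infty$ and then $m\to\infty$ gives
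$$\liminf_{T\to\infty}J_T\ge g_0(\lambda)+A(\bar\lambda-\lambda)+\liminf_{T\to\infty}\langle\xi\rangle_T.\tag{3.13}$$
Taking $\lambda=\bar\lambda$ proves the first result. Applied to constant intensities, (3.13) shows that $g_0$ has a supporting line at every $\lambda$. This proves the third.

For the second result, take $\lambda=\bar\lambda$ and consider the bounded quantity
$$e(t)=|x_1-X_1^*|+|\nu_1(x_1-x_2)-\bar\lambda P_0^*| .$$
Both $e$ and $\xi$ are functions of $(x_1,x_2,\nu_1)$ for $t>\tau$. If $\xi\to0$, then $(x_1,x_2)\to(X_1^*,X_2^*)$. Strict convexity of $c$ then forces $\nu_1\to\psi(y_1)$, so $e\to0$. For each $\varepsilon>0$ there is therefore a constant $K_\varepsilon>0$, independent of the policy, such that $e\le\varepsilon+K_\varepsilon\xi$ for $t>\tau$.

Integrating (3.11) for $n=1$ gives
$$P_0^*\,\Big|\int_t^{t+1}(\lambda(u)-\bar\lambda)\,du\Big|\le e(t)+e(t+1)+(1+\lambda_{\max})\int_t^{t+1}e(u)\,du .$$
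As $t\to\infty$, the expectation of the left side converges to its stationary value $\rho$. We have $\rho>0$, since the phase process can stay for a unit of time in a phase with $\lambda_s>\bar\lambda$. Also $\tau<\infty$ almost surely. Averaging over $t$ yields
$$\rho\le(3+\lambda_{\max})\big(\varepsilon+K_\varepsilon\liminf_{T\to\infty}\langle\xi\rangle_T\big).$$
For small $\varepsilon$, this bounds the last term in (3.13) away from zero, uniformly over policies. ∎

Taking $c(\mu)=\varepsilon\mu^2$ and letting $\varepsilon\downarrow0$ recovers Rolski's comparison [12], in its queue length form, for exponential service and bounded intensities.

## 4 Holding Costs with a Threshold

We now allow $h(n)=H(n-k)^+$ with $k>0$. When $k$ is large, the probability of exceeding $k$ contains the factor $(\lambda/\bar u)^k$. Changing $\lambda$ by a fraction $a/k$ then has nearly the same effect as multiplying $H$ by $e^a$. Thus slow modulation should help whenever the gain fails to be convex in $\log H$. We first make this precise.

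For $\gamma>0$ and $0<\lambda<\bar u$, run (2.1) forward with no holding cost:
$$u_1=\gamma/\lambda,\qquad u_{n+1}=\big(\gamma+\phi(u_n)\big)/\lambda .\tag{4.1}$$
The sequence $u_n=u_n(\gamma,\lambda)$ is non-decreasing in $n$. For a fixed $m\ge1$, put
$$\Theta(\gamma,\lambda)=u_m(\gamma,\lambda)-\frac{c(\bar u)-\gamma}{\bar u-\lambda}.$$
Both $u_m$ and $\Theta$ are continuous, and both are strictly increasing in $\gamma$.

**Proposition 4.1.** *Let $0<\gamma_1<\gamma_0<\gamma_2$ satisfy $u_m(\gamma_1,\lambda)>c'(\bar u)$ and $\Theta(\gamma_1,\lambda)>0$. Put*
$$\omega=\frac{\log\Theta(\gamma_0,\lambda)-\log\Theta(\gamma_1,\lambda)}{\log\Theta(\gamma_2,\lambda)-\log\Theta(\gamma_1,\lambda)} .$$
*For every $\varepsilon>0$ there are $H$, $k$ and a two-phase MMPP, with mean rate $\lambda$ and both arrival rates within $\varepsilon$ of $\lambda$, such that*
$$g_0(\lambda)=\gamma_0,\qquad g^*(Q)\le(1-\omega)\gamma_1+\omega\gamma_2+\varepsilon .$$

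**Proof.** Let $k\ge m$. Suppose that $\gamma$ and an arrival rate $\ell\in(0,\bar u)$ satisfy $u_m(\gamma,\ell)>c'(\bar u)$ and
$$(\bar u-\ell)^2\,\Theta(\gamma,\ell)=H\bar u\,(\ell/\bar u)^{k-m+1}.\tag{4.2}$$
Summing the series in (2.2) shows that (4.2) is the statement $u_m=\hat y_m$. The sequence equal to $u_n$ for $n\le m$ and to $\hat y_n$ for $n\ge m$ then meets the conditions of Proposition 2.1(1). Hence $g_0(\ell)=\gamma$.

For each $k$, choose $H$ so that (4.2) holds at $(\gamma_0,\lambda)$. For $i=1,2$ and $\ell=\lambda(1+a/k)$, equation (4.2) at $(\gamma_i,\ell)$ becomes
$$\log\frac{(\bar u-\ell)^2\,\Theta(\gamma_i,\ell)}{(\bar u-\lambda)^2\,\Theta(\gamma_0,\lambda)}-(k-m+1)\log(1+a/k)=0 .$$
As $k\to\infty$, the left side converges locally uniformly in $a$ to $a_i-a$, where
$$a_i=\log\Theta(\gamma_i,\lambda)-\log\Theta(\gamma_0,\lambda).$$
By the intermediate value theorem, there are solutions $a_{i,k}\to a_i$. Thus, for large $k$, the rates $\lambda_i=\lambda(1+a_{i,k}/k)$ satisfy $g_0(\lambda_i)=\gamma_i$.

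Since $a_1<0<a_2$, we can give phase 2 the stationary probability $-a_{1,k}/(a_{2,k}-a_{1,k})$. This makes the mean rate exactly $\lambda$, and the probability tends to $\omega$. Take $k$ large and apply Proposition 2.2(1). ∎

The first application shows that the usual costs of effort all admit a counterexample.

**Theorem 4.2.** *Fix $\bar u$, and suppose that $c(\mu)-c'(0)\mu\sim a\mu^p$ as $\mu\downarrow0$, for some $a>0$ and $p>1$. Then there are a holding cost $H(n-k)^+$ and a two-phase MMPP such that $g^*(Q)<g_0(\bar\lambda)$.*

**Proof.** Let $q=p/(p-1)$. The maximizer $\psi(y_0+v)$ tends to zero as $v\downarrow0$. Comparing $c(\mu)-y_0\mu$ with $(1\pm\varepsilon)a\mu^p$ therefore gives
$$\phi(y_0+v)\sim bv^q\qquad(v\downarrow0)\tag{4.3}$$
for some $b>0$. We first study the recursion (4.1) for a pure power, and then transfer the conclusion to light traffic.

*Step 1: a non-concave escape rate.* For $0<r<1$, let $v_1=r$ and $v_{n+1}=r+v_n^q$. Write $\log^+v=\log\max(v,1)$. For $v\geq0$, whenever $\frac12v^q\le v'\le1+2v^q$, we have
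$$|\log^+v'-q\log^+v|\le\log3.\tag{4.4}$$
Consequently $G(r)=\lim_nq^{-n}\log^+v_n$ exists, with
$$|G(r)-q^{-n}\log^+v_n|\le\frac{q^{-n}\log3}{q-1}.\tag{4.5}$$
This is the escape rate familiar from polynomial iteration. It is continuous and non-decreasing in $r$.

Let $r_*\in(0,1)$ be the maximum of $v-v^q$ over $v\geq0$, attained at $v_*\in(0,1)$. For $r=r_*+\varepsilon$, every increment of $v_n$ is at least $\varepsilon$. Thus $v_n\to\infty$, and (4.5) gives $G(r)>0$.

On the other hand, the sequence passes $v_*$ slowly, as in intermittency [10]. Its first term above $v_*$ is at most $v_*+\varepsilon$. Its increments are $O(\varepsilon)$ while it lies in $[v_*,v_*+\sqrt\varepsilon]$. It therefore stays below 1 for at least a constant times $\varepsilon^{-1/2}$ steps. By (4.5), $G(r_*+\varepsilon)=o(\varepsilon)$.

A positive function with this behavior cannot be concave on $(r_*,1)$. Since $G$ is continuous, midpoint concavity fails in every neighborhood of some point of $(r_*,1)$. We can therefore choose $r_1<r_2$, their midpoint $r_0$, and a number $L>0$ such that
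$$G(r_0)<\tfrac12\big(G(r_1)+G(r_2)\big),\qquad G(r_2)/q<L<G(r_1).\tag{4.6}$$

*Step 2: transfer to the queue.* For large $m$, put
$$s=\exp(-Lq^m),\qquad\lambda=bs^{q-1},\qquad\gamma_i=\lambda(y_0+sr_i)\quad(i=0,1,2).$$
Fix $i$, and write $u_n(\gamma_i,\lambda)=y_0+s\tilde v_n$. Then (4.1) reads
$$\tilde v_1=r_i,\qquad\tilde v_{n+1}=r_i+\frac{\phi(y_0+s\tilde v_n)}{bs^q}.$$
By (4.3), $\tilde v_n\to v_n$ for each fixed $n$ as $m\to\infty$, where $v_n$ is computed with $r=r_i$. Also, (4.4) applies to the pair $(\tilde v_n,\tilde v_{n+1})$ whenever $s\tilde v_n$ is below a fixed positive constant.

Choose $\delta>0$ with $G(r_2)+\delta<qL$, and then $n_0$ with $2q^{-n_0}\log3/(q-1)<\delta$. We claim that for large $m$,
$$|q^{-n}\log^+\tilde v_n-G(r_i)|<\delta,\qquad n_0\le n\le m .$$
For $n=n_0$ this follows from (4.5). Suppose it holds up to some $n<m$. Then for $n_0\le j\le n$,
$$\log(s\tilde v_j)\le q^{m-1}\big(G(r_2)+\delta-qL\big),$$
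and the right side tends to $-\infty$ with $m$. So (4.4) applies at all these steps. Summing its errors from $n_0$ and using (4.5) at $n_0$ proves the claim for $n+1$.

Since $\delta$ can be arbitrarily small, $\log(s\tilde v_m)=q^m(G(r_i)-L+o(1))$. This tends to infinity by (4.6). Hence $u_m\to\infty$, and
$$\log\Theta(\gamma_i,\lambda)=q^m\big(G(r_i)-L+o(1)\big).$$
Proposition 4.1 applies for large $m$, and (4.6) gives
$$\omega\to\frac{G(r_0)-G(r_1)}{G(r_2)-G(r_1)}<\frac12 .$$
As $\gamma_0$ is the midpoint of $\gamma_1$ and $\gamma_2$, we have $(1-\omega)\gamma_1+\omega\gamma_2<\gamma_0$ for large $m$. The result follows. ∎

The second application shows that, even under Assumption 3.1, the Poisson gain is not a lower bound up to any universal constant factor.

**Theorem 4.3.** *Let $c(\mu)=(1+\mu)\log(1+\mu)-\mu$. For every $\varepsilon>0$ there are a maximum service rate $\bar u$, a holding cost $H(n-k)^+$ and a two-phase MMPP, with mean rate 1 and both arrival rates within $\varepsilon$ of 1, such that*
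$$g^*(Q)\le\varepsilon\,g_0(1).$$

**Proof.** For large $t$, define $\bar u$ by $c'(\bar u)=\log(1+\bar u)=e^{2t}$. Then $\phi(y)=e^y-1-y$ on $[0,e^{2t}]$. Take
$$\lambda=1,\qquad m=3,\qquad\gamma_1=\log(3t),\qquad\gamma_0=t,\qquad\gamma_2=2t .$$
For each of these values of $\gamma$, recursion (4.1) gives
$$u_1=\gamma,\qquad u_2=e^\gamma-1\le e^{2t},\qquad u_3=\exp(e^\gamma-1)+\gamma-e^\gamma .$$
The leading term of $u_3$ is at least $e^{3t-1}$, and its other terms are $O(e^{2t})$. Since $c(\bar u)\le\bar uc'(\bar u)$, the quantity $(c(\bar u)-\gamma)/(\bar u-1)$ is also $O(e^{2t})$.

Proposition 4.1 therefore applies for large $t$, with $\log\Theta(\gamma_i,1)=e^{\gamma_i}-1+o(1)$. Thus $\omega\sim e^{-t}$. We obtain systems with $g_0(1)=t$ and $g^*(Q)\le\log(3t)+1$, whose arrival rates are as close to 1 as we wish. Letting $t\to\infty$ completes the proof. ∎

## 5 Conclusions

We have compared modulated and Poisson arrivals for a queue whose service rate is optimally controlled. With linear holding costs and a log-concave response $\psi$, the Poisson gain is a lower bound for all bounded intensities with the same mean. Even perfect knowledge of the future intensity cannot make up for its variability. With a threshold in the holding cost, the comparison can be reversed, and the saving from modulation can be an arbitrarily large factor.

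Several questions remain. Example 3.1 shows that some condition on $c$ is needed, but we have not shown that Assumption 3.1 is the weakest one. The constructions in Section 4 use large thresholds and slow modulation, so they do not settle the comparison for holding costs such as $n^2$. Finally, under the assumptions of Theorem 3.4, we do not know whether $g^*(\eta Q)$ is always non-increasing in $\eta$, as the tables in [7] suggest.

## 6 Appendix

We prove Propositions 2.1 and 2.2 by standard verification arguments. Both proofs use the following observation. Suppose that the arrival rate never exceeds some $\ell<\bar u$, and that the server uses rate $\bar u$ above a fixed queue length. Then $N(t)$ is dominated by a constant plus a stationary M/M/1 queue with rates $\ell$ and $\bar u$. In particular, $\sup_t\mathbb EN(t)^2<\infty$.

**Proof of Proposition 2.1.** For a function $v$ on the non-negative integers, write
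$$\mathcal H_\mu v(n)=h(n)+c(\mu)+\lambda\big(v(n+1)-v(n)\big)-\mu\big(v(n)-v((n-1)^+)\big).$$
Let $w(n)=\sum_{i=1}^ny_i$, which is $O(n^2)$. By (2.1), $\mathcal H_\mu w\ge\gamma$. Equality holds for $\mu=\psi(y_n)$ when $n\ge1$, and for $\mu=0$ when $n=0$. Dynkin's formula and the moment bound show that these rates have gain $\gamma$.

For the lower bound, let $w_m(n)=w(\min(n,m))$. For all large $m$ we have $h(m)\ge\gamma$ and $\bar uy_m\le Ch(m)$, with $C$ independent of $m$. Hence
$$\mathcal H_\mu w_m(n)\ge\gamma-Ch(n)\mathbf 1_{\{n=m\}} .$$
Averaging $w_m$ over $m_0<m\le2m_0$ gives a bounded function $v$ with
$$\mathcal H_\mu v(n)\ge\gamma-Ch(n)/m_0\qquad\text{for all }n\text{ and }\mu.\tag{6.1}$$
By Dynkin's formula, every policy satisfies $(1+C/m_0)\liminf J_T\ge\gamma$. Letting $m_0\to\infty$ proves the first result.

For the second, fix $\gamma\ge0$. Put $y_n=\hat y_n$ for all large $n$, and continue downward by
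$$y_n=f\big((h(n)+\lambda y_{n+1}-\gamma)^+\big).$$
The result does not depend on the large index at which we start. Downward induction shows that $y_n$ is non-decreasing in $n$, and that it is continuous and non-increasing in $\gamma$. Since $y_1\ge0$, some $\gamma\ge0$ satisfies $\gamma=\lambda y_1$. For this value, $\lambda y_{n+1}\ge\gamma$, so the positive part can be removed and (2.1) holds.

Now let $h(n)=n$. If $y_n$ is concave on $\{n\ge j+1\}$, then $n+\lambda y_{n+1}-\gamma$ is concave on $\{n\ge j\}$. Since $f$ is increasing and concave, $y_n$ is concave there too. Downward induction shows that $d_n$ is non-increasing for $n\ge1$. Its eventual value is $1/(\bar u-\lambda)>0$. ∎

**Proof of Proposition 2.2.** For the first result, use in phase $s$ the optimal Poisson policy for rate $\lambda_s$. This is the phase rate based heuristic of [7]. Let $w^s$ be the corresponding function $w$ from the previous proof. The running cost plus the generator applied to $(n,s)\mapsto w^s(n)$ equals
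$$g_0(\lambda_s)+\eta\sum_{s'}Q_{ss'}w^{s'}(n).$$
The moment bound holds uniformly in $\eta$. Dynkin's formula therefore shows that the gain is $\sum_s\pi_sg_0(\lambda_s)+O(\eta)$.

For the second result, take the bounded function $v$ in (6.1) for the rate $\bar\lambda$. Choose a vector $b$ with $(Qb)_s=\bar\lambda-\lambda_s$, which is possible because the right side has mean zero under $\pi$. Consider the perturbed test function
$$v(n)+\eta^{-1}b_s\big(v(n+1)-v(n)\big).$$
The running cost plus the generator applied to this function equals $\mathcal H_\mu v(n)+O(1/\eta)$, uniformly in $n$, $s$ and $\mu$. Hence
$$(1+C/m_0)\,g^*(\eta Q)\ge g_0(\bar\lambda)-O(1/\eta).$$
Let $\eta\to\infty$ and then $m_0\to\infty$. ∎
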